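# Repairing Routing Trees that Lack Compatible OSPF Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

An OSPF network routes on shortest paths, so a set of desired routing trees can be used only if some link weights produce all of them at once. The valid cycle test of Broström and Holmberg detects conflicts between two trees. We ask how much of the desired routing can be kept when no weights exist, and whether passing the test helps.

A polynomial method turns any $m$ spanning trees into compatible spanning trees while keeping a fraction $1/(8\sqrt m)$ of the arcs. If the trees are directed towards distinct destinations, and every node has a link to every destination, the new trees can be directed in the same way. Conversely, there are (very large) networks with $m$ trees, any $k$ of which are compatible, where no repair keeps more than a fraction $35\sqrt{k\ln m/m}$. Thus the absence of valid cycles improves the worst case by a factor of at most $O(\sqrt{\log m})$. If only complete routes are counted, the worst-case fraction is exactly $k/m$.

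**Key words:** OSPF, routing, compatible weights, valid cycles, inverse shortest paths, repair.

## 1 Introduction

The operator of an OSPF network controls the routing only through the link weights. A plan that prescribes one tree for each destination may therefore be impossible to implement, although each tree could be implemented alone. The plan must then be changed, preferably as little as possible.

Broström and Holmberg [2, 3] showed that two routing patterns forming a *valid cycle* cannot have common weights. In the tests in [2], all infeasible instances but one contained such a cycle. That paper also suggests local modifications that remove a valid cycle. It observes that they may create new conflicts, and leaves better methods for future work.

We study two questions raised by this. How much of a plan can always be kept? And is a plan without valid cycles at least *close* to one that can be implemented? More generally, we consider plans with $m$ trees in which any $k$ trees have common weights. The case $k=2$ corresponds to the valid cycle test.

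It is known that local conditions do not guarantee the existence of weights, see [2] and Bodwin's characterization of unique shortest path systems [1]. For undirected path systems that are closed under subpaths, Cizma and Linial showed that only a vanishing fraction consist of unique shortest paths [4], and that the paths may need to be stretched by a factor of nearly $\sqrt n$ on $n$ nodes [5]. Wang and Wein [12] and Lin [10] used three-layer networks, similar to those in section 5, to show that very large weights may be needed. Lin also studies how large the weights must be to retain a fixed fraction of a feasible set of paths. These results do not determine how many routing decisions must be given up, and we know of no earlier bound of that kind for plans without valid cycles.

Our main contribution is that the fraction of arcs that can be kept is $m^{-1/2+o(1)}$ in the worst case. This holds for arbitrary plans, for plans without valid cycles, and for any $k=m^{o(1)}$. The lower bound is algorithmic. It holds in every network when the repaired trees may be arbitrary spanning trees, as the model of [2] allows. If they must be directed towards the given destinations, it requires a link from each node to each destination. The upper bound holds in both settings, and its examples are of at least exponential size in $m$. For complete routes we obtain an exact answer: in the worst case, nothing is better than keeping $k$ trees and discarding the rest.

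Section 2 contains the definitions. In section 3 we construct weights for a monotone kind of partial routing, and section 4 uses them in a repair method. The upper bound is proved in section 5, and complete routes are treated in section 6. Section 7 gives a small example, and the last section states what remains open.

## 2 Problem formulation

Let $G=(N,A)$ be a directed graph with $n\ge2$ nodes and without loops or parallel arcs, and write $[m]=\{1,\dots,m\}$. An *SP-tree* is a set of arcs that forms a spanning tree when directions are ignored. These are the SP-graphs of [2] with the fewest arcs.

An *in-tree* with root $r$ is an SP-tree in which every node has a directed path to $r$. This path is the *route* of the node, and its second node is the *next hop*. The roots $r_1,\dots,r_m$ of a family of in-trees are assumed to be distinct. Results for out-trees follow by reversing all arcs.

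**Definition 1** The SP-trees $A_1,\dots,A_m$ are *compatible* if there are weights $w>0$ and potentials $d^1,\dots,d^m:N\to\mathbb R$ such that, for each $l$,

$$d^l(i)=w_{ij}+d^l(j)\qquad \forall (i,j)\in A_l, \tag{2.1}$$

$$d^l(i)<w_{ij}+d^l(j)\qquad \forall (i,j)\in A\setminus A_l. \tag{2.2}$$

They are *$k$-compatible* if any $k$ of them are compatible.

Up to scaling and the sign of the potentials, this is the model P1 of [2]. For in-trees it says that every route is the unique shortest path between its ends. An arc with equality is called *tight* for $l$.

A *valid cycle* is a cycle whose forward arcs lie in one tree and whose backward arcs lie in another, with at least one arc not in both. Two such trees are not compatible [2].

For two trees the converse also holds, by a standard ordering argument (compare [10, section 2.1]). Contract the common arcs. If there is no valid cycle, the remaining arcs of $A_1$ and the reversed remaining arcs of $A_2$ form an acyclic graph. Let $\varphi$ decrease strictly along its arcs, and let $\psi:N\to\mathbb R$ decrease by one along each common arc. For large $L$, the potentials $\psi\pm L\varphi$ determine positive weights on $A_1\cup A_2$ through (2.1). These satisfy (2.2) when all other arcs get large weights. So *a family of SP-trees has no valid cycle exactly when it is 2-compatible.*

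A repair replaces the family $A_1,\dots,A_m$ by a compatible family $A'_1,\dots,A'_m$.

**Definition 2** The number $\alpha$ is the maximum of

$$\frac{1}{m(n-1)}\sum_{l=1}^m |A_l\cap A'_l|$$

over all compatible SP-trees $A'_1,\dots,A'_m$. For a family of in-trees, $\alpha^{\rm in}$ is the same maximum over compatible in-trees with the same roots. The number $\beta$ is the largest fraction of the $m(n-1)$ routes that such in-trees can leave entirely unchanged.

Thus $1-\alpha$ is the fraction of the arcs that must be replaced. For in-trees we have $\beta\le\alpha^{\rm in}\le\alpha$.

## 3 Using monotone next hops

Let each node have a position $x(u)\in\{1,\dots,B\}$. We describe a kind of partial routing that can always be realized.

**Definition 3** A *monotone plan* consists of a set $V$ of *active* nodes and, for each $v\in V$, a nonempty set $J_v\subseteq[m]$ and *planned* arcs $(v,q_l(v))\in A$ for $l\in J_v$. We require that $q_l(v)\notin V$. For $l<h$ in $J_v$, we require that either $q_l(v)=q_h(v)$ or $x(q_l(v))<x(q_h(v))$. Nodes outside $V$ are *passive*.

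Consider an active node $v$. Let $u_1,\dots,u_s$ be the distinct heads of its planned arcs, in order of increasing position. Let $l_i$ be the largest $l\in J_v$ with $q_l(v)=u_i$, so that $l_1<\dots<l_s$. Put $H=2mB$ and

$$w_{vu_1}=2H,\qquad w_{vu_{i+1}}=w_{vu_i}+(2l_i+1)\bigl(x(u_{i+1})-x(u_i)\bigr). \tag{3.1}$$

The increments sum to at most $(2m-1)(B-1)$, so these weights lie in $[2H,3H)$. For $c_l(i)=w_{vu_i}-2l\,x(u_i)$ we get

$$c_l(i+1)-c_l(i)=\bigl(2(l_i-l)+1\bigr)\bigl(x(u_{i+1})-x(u_i)\bigr).$$

This is negative if $l>l_i$ and positive otherwise. Hence $c_l$ has a unique minimizer for every $l\in[m]$. For $l\in J_v$, the minimizer is the index of $q_l(v)$. This is the familiar representation of a monotone map by a lower envelope of lines.

**Lemma 1** Let a monotone plan be given.

(a) If $G$ is connected when directions are ignored, there are compatible SP-trees $A'_1,\dots,A'_m$ with $(v,q_l(v))\in A'_l$ for all $v\in V$ and $l\in J_v$.

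(b) Let $r_1,\dots,r_m$ be distinct, and let $G$ contain $(i,r_l)$ for every $l$ and every $i\neq r_l$. Assume that, for $v\in V$ and $l\in J_v$, the root $r_l$ is neither $v$ nor the head of a planned arc leaving $v$. Then the trees in (a) can be chosen as in-trees with roots $r_l$, in which all routes of passive nodes are single arcs. The weights are integers of size at most $12mB$.

In both cases the trees and the weights can be found in polynomial time.

**Proof:** (a) Give the planned arcs the weights (3.1), and all other arcs the weight $6H$. Then number the arcs from 1 and add $2^{-e}$ to the weight of arc number $e$. The minimizers above do not change, since the gaps were at least one. The signed sum of the weights around any cycle is now nonzero, so tight arcs cannot form a cycle, whatever the potentials are.

Put $d^l(u)=-2l\,x(u)$ for passive $u$, and $d^l(v)=\min_i\,(w_{vu_i}+d^l(u_i))$ for active $v$. All potentials lie in $[-H,3H]$. Thus $d^l(i)\le w_{ij}+d^l(j)$ holds on every arc, and the arcs planned for $l$ are tight.

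If the tight arcs do not connect $N$, choose one of their components. Raise its potentials by a common amount if some arc leaves it, and lower them otherwise, until an arc between it and another component becomes tight. Repeating this gives a spanning tree of tight arcs, which we take as $A'_l$.

(b) Use (3.1) on the planned arcs. Put $w_{ur_l}=3H-2l\,x(u)$ for passive $u\ne r_l$. Call all these arcs *light*. Their weights lie in $[2H,3H)$. Give the other arcs the weight $6H$.

A light arc into $r_l$ is the unique shortest path between its ends, since any other path has weight at least $4H$. A node $v\neq r_l$ without such an arc is active. Its paths $v,u_i,r_l$ have weights $3H+c_l(i)<6H$. Any other path from $v$ to $r_l$ has at least three arcs or an arc that is not light, so its weight is at least $6H$.

Hence all shortest paths to the roots are unique. By the assumption on $r_l$, they use the planned arcs. □

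## 4 A method for repairing SP-trees

We now look for a large monotone plan inside the given trees. The method has four steps.

1. **Entries:** Choose a root in each tree, and let each tree arc belong to its end farther from the root. Call $(l,v,u)$ an *entry* if the arc $(v,u)\in A_l$ belongs to $v$. If there are fewer than $m(n-1)/2$ entries, reverse all arcs of $G$, and undo this at the end.

2. **Cut:** Find $S\subseteq N$ such that at least a quarter of the entries have $v\in S$ and $u\notin S$. Discard the other entries.

3. **Monotone subsequences:** Give the nodes distinct positions $1,\dots,n$. For each $v\in S$, list the positions of the heads of its entries in order of increasing $l$, and select a longest nondecreasing subsequence. Do the same with the positions reversed, and use the numbering that selects more entries in total.

4. **Weights:** Apply lemma 1 to the selected entries.

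**Theorem 1** Any $m$ SP-trees, in any network, satisfy $\alpha\ge 1/(8\sqrt m)$. If they are in-trees and every node has an arc to every root other than itself, then $\alpha^{\rm in}\ge1/(8\sqrt m)$, with integer weights of size at most $12mn$. Such repairs can be found in deterministic polynomial time.

**Proof:** Reversing all arcs and negating the potentials preserves compatibility. So step 1 is allowed, and it gives at least $m(n-1)/2$ entries.

A uniformly random set $S$ retains each entry with probability $1/4$. The method of conditional expectations therefore finds the set needed in step 2.

Each node has at most one entry for each $l$, so the list of $v$ has length $L_v\le m$. Let $a_v$ and $b_v$ be the largest lengths of a nondecreasing and of a nonincreasing subsequence. The Erdős–Szekeres theorem [7] gives $a_vb_v\ge L_v$, so

$$a_v+b_v\ge2\sqrt{L_v}\ge 2L_v/\sqrt m .$$

The better numbering thus selects at least $\sum_vL_v/\sqrt m\ge m(n-1)/(8\sqrt m)$ entries. They form a monotone plan, and lemma 1(a) proves the first claim.

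For in-trees we use the given roots, so that every tree arc is an entry. If at least a fraction $1/(8\sqrt m)$ of the entries have $u=r_l$, unit weights keep these, and we are done.

Otherwise at least $7/8$ of the entries involve three distinct nodes $v$, $u$ and $r_l$. In step 2 we now retain an entry only if $v\in S$, $r_l\in S$ and $u\notin S$. Putting each node in $S$ independently with probability $2/3$ retains an expected fraction of at least $\frac78\cdot\frac4{27}>\frac18$. Conditional expectations again give a set that does this well. Step 3 is unchanged. The root of a retained entry lies in $S$, while all planned heads lie outside $S$. Hence lemma 1(b) applies with $B=n$. □

**Comments:** Keeping one tree and discarding the others guarantees only the fraction $1/m$. The method instead lets different nodes serve different subsets of the destinations. It makes no use of any compatibility between the given trees.

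## 5 Locally compatible trees that cannot be repaired

Let us first determine what a single node can achieve when the potentials of its neighbors are fixed. Let $d^1,\dots,d^m$ be real functions on a finite set $U$, and let $\mathbf u=(u_1,\dots,u_m)\in U^m$.

**Definition 4** A set $I\subseteq[m]$ is *attainable* for $\mathbf u$ if there is a *witness* $y\in\mathbb R^I$ such that

$$d^l(u_l)-y_l<d^h(u_l)-y_h\qquad\text{for all distinct } l,h\in I. \tag{5.1}$$

The largest size of an attainable set is denoted by $\nu(\mathbf u)$.

This is a strict form of cyclic monotonicity [11].

**Lemma 2** If there are numbers $c_l$, $l\in I$, with $c_l+d^l(u_l)<c_h+d^l(u_h)$ for all distinct $l,h\in I$, then $I$ is attainable.

**Proof:** Put $y_l=c_l+d^l(u_l)$. The left side of (5.1) equals $-c_l$. The hypothesis with $l$ and $h$ exchanged shows that the right side is larger. □

We will choose the desired next hops at random. They must be dependent, since any $k$ of them are to be realizable together. The next lemma shows that a limited kind of dependence cannot be exploited much by any one choice of potentials.

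Following [9], we call $X_1,\dots,X_m$ a *read-$k$ family* if they are functions of independent random variables, each of which is used by at most $k$ of the functions. Finner's inequality [8] states that, for such a family and nonnegative functions $F_l$,

$$E\prod_l F_l(X_l)\le\prod_l\bigl(E\,F_l(X_l)^k\bigr)^{1/k}. \tag{5.2}$$

**Lemma 3** Let $m\ge2$, and let $\mu$ be a probability measure on $U$. Let $X=(X_1,\dots,X_m)$ be a read-$k$ family with values in $U$, such that $P(X_l=u)\le2\mu(u)$ for all $l$ and $u$. Then, for any functions $d^1,\dots,d^m$,

$$E\,\nu(X)\le34\sqrt{km\ln m}.$$

**Proof:** Put $Y=\sqrt{km\ln m}$ and $\sigma=m/Y$. Since $\nu\le m$, we may assume that $\sigma>34$. Then $\ln m>4$, and $s=\lceil\sigma\rceil$ satisfies $s\le\frac{35}{34}\sigma\le\sqrt m$.

We construct a short list of tuples of small sets, show that every large attainable set is detected by one of them, and bound the probability of detection.

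*The list.* For $l\ne h$ put $f_{lh}=d^l-d^h$. Let $\Gamma_{lh}$ consist of the quantiles

$$\min\{\gamma:\mu(f_{lh}\le\gamma)\ge i/s^2\},\qquad i=1,\dots,s^2.$$

For each open interval of $\mathbb R\setminus\Gamma_{lh}$, the set on which $f_{lh}$ lies in that interval has measure at most $1/s^2$.

For $J\subseteq[m]$ with $|J|=s$, and for $z\in\mathbb R^J$, $l\notin J$ and $\theta\in\mathbb R$, define

$$D_l(J,z,\theta)=\{u\in U: f_{lh}(u)<\theta-z_h\ \ \forall h\in J\}.$$

Define $\bar D_l(J,z,\theta)$ in the same way, but with each threshold $\theta-z_h$ rounded up to the nearest point of $\Gamma_{lh}\cup\{+\infty\}$. Then

$$D_l\subseteq\bar D_l,\qquad \mu(\bar D_l)\le\mu(D_l)+1/s. \tag{5.3}$$

Let $C_l(J,z)$ be the union of those sets $\bar D_l(J,z,\theta)$ that have measure at most $3/s$. The sets grow with $\theta$, so $\mu(C_l(J,z))\le3/s$.

Let $\mathcal C$ be the set of all tuples $(C_l(J,z))_{l\notin J}$, as $J$ and $z$ vary. The set $\bar D_l(J,z,\theta)$ depends only on which of the numbers $z_h+\gamma$, with $h\in J$ and $\gamma\in\Gamma_{lh}$, are at least $\theta$. Hence $C_l(J,z)$ depends only on the order, with ties, of these at most $s^3$ numbers.

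For fixed $J$, the whole tuple is therefore determined by the signs of $T\le(m-1)s^6/2$ affine functions of $z\in\mathbb R^s$. By the standard bound on the number of faces of a hyperplane arrangement, the number of sign patterns is at most

$$\sum_{i\le s}2^i\binom Ti\le(2T+1)^s\le (ms^6)^s\le m^{4s}.$$

There are at most $m^s$ choices of $J$, so $|\mathcal C|\le m^{5s}$.

*Detection.* For $C\in\mathcal C$, let $Z_C(\mathbf u)$ be the number of indices $l$ of $C$ with $u_l\in C_l$. We claim that every $\mathbf u$ satisfies

$$\nu(\mathbf u)\le s+2\max_{C\in\mathcal C}Z_C(\mathbf u). \tag{5.4}$$

Let $I$ be attainable with witness $y$, and let $|I|>s$. Put $g_l=d^l-y_l$. For an $s$-subset $J$ of $I$ and $l\in I\setminus J$ we have

$$D_l(J,y_J,y_l)=\{u:g_l(u)<g_h(u)\ \ \forall h\in J\}.$$

This set contains $u_l$, by (5.1).

We use the sampling argument of Clarkson and Shor [6]. Choose the pair $(J,l)$ uniformly at random. Given $J\cup\{l\}$, each of its $s+1$ elements is equally likely to be $l$. For a fixed $u$, at most one of them gives the strict minimum of the values $g_h(u)$. The expected measure of $D_l(J,y_J,y_l)$ is thus less than $1/s$.

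So there is a $J$ for which at least half of the indices $l\in I\setminus J$ have $\mu(D_l(J,y_J,y_l))\le2/s$. For these indices, (5.3) gives $u_l\in C_l(J,y_J)$. This proves (5.4).

*Probability.* For a fixed $C\in\mathcal C$ we have $P(X_l\in C_l)\le6/s$. Inequality (5.2) gives

$$E\exp\bigl(Z_C(X)/k\bigr)\le\bigl(1+6(e-1)/s\bigr)^{m/k}\le\exp\bigl(11m/(sk)\bigr).$$

Bounding a maximum of exponentials by their sum, and using Jensen's inequality, we get

$$E\max_C Z_C(X)\le k\ln|\mathcal C|+11m/s\le5ks\ln m+11m/s .$$

Since $k\sigma\ln m=m/\sigma=Y$, inequality (5.4) now yields

$$E\,\nu(X)\le 11ks\ln m+22m/s\le\Bigl(11\cdot\tfrac{35}{34}+22\Bigr)Y<34Y.\qquad\square$$

We can now build the trees. Each set of $k$ destinations gets its own coordinate, in which the next hops for these destinations are in increasing order.

Let $2\le k\le m$, and let $\mathcal K$ be the set of $k$-subsets of $[m]$. Put $Q=2m|\mathcal K|$ and $U=\{1,\dots,Q+m\}^{\mathcal K}$. Choose independent uniform variables $t_K\in\{1,\dots,Q\}$ for $K\in\mathcal K$, and $t_{K,l}\in\{1,\dots,Q+m\}$ for $K\in\mathcal K$ and $l\notin K$. Define $X_l\in U$ by

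$$X_l[K]=\begin{cases}t_K+l&\text{if } l\in K,\\ t_{K,l}&\text{if } l\notin K.\end{cases}$$

This is a read-$k$ family. With $\mu$ uniform on $U$,

$$P(X_l=u)\le(1+m/Q)^{|\mathcal K|}\mu(u)\le e^{1/2}\mu(u),$$

so lemma 3 applies. Any two indices lie in a common $K$, so $X_1,\dots,X_m$ are always distinct.

The nodes of the network are the roots $r_1,\dots,r_m$, the elements of $U$, and $R$ *leaves* for each outcome of the random variables. We write $X(v)$ for the tuple given by the outcome of leaf $v$. In the in-tree $A_l$, leaf $v$ has next hop $X_l(v)$. Every other node except $r_l$ has next hop $r_l$.

**Theorem 2** Let $2\le k\le m$ and let $R$ be large enough. In every graph on these nodes that contains the arcs of $A_1,\dots,A_m$, including the complete graph, these in-trees are $k$-compatible and satisfy

$$\alpha^{\rm in}\le\alpha\le35\sqrt{\frac{k\ln m}{m}} .$$

**Proof:** Fix $K\in\mathcal K$. Put $x(u)=u[K]$ for $u\in U$, and $x=1$ elsewhere. Make the leaves active, with $J_v=K$ and $q_l(v)=X_l(v)$. This is a monotone plan, since $X_l[K]=t_K+l$ increases with $l\in K$. In the complete graph, lemma 1(b) gives $A'_l=A_l$ for all $l\in K$. Deleting arcs outside these trees preserves (2.1) and (2.2). So the family is $k$-compatible.

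Now let $A'_1,\dots,A'_m$ be any compatible SP-trees, with weights $w$ and potentials $d^l$. Call a leaf *exceptional for $l$* if $A'_l$ has at least two arcs from it to $U$. These arcs form a forest, so fewer than $|U|$ leaves are exceptional for each $l$.

For a leaf $v$, let $I_v$ consist of those $l$ for which $v$ is not exceptional and $(v,X_l(v))\in A'_l$. For $l\in I_v$ and $h\ne l$, the arc $(v,X_h(v))$ is not in $A'_l$. By (2.1), (2.2) and lemma 2, applied with $c_l=w_{v,X_l(v)}$, the set $I_v$ is attainable for $X(v)$.

Let $n_1$ be the number of leaves and $n_0=m+|U|$ the number of other nodes. All outcomes are equally likely and have equally many leaves, so

$$\sum_l|A_l\cap A'_l|\le 2mn_0+\sum_v\nu(X(v))=2mn_0+n_1\,E\,\nu(X).$$

We divide by $m(n-1)\ge mn_1$ and use lemma 3. This gives $\alpha\le 2n_0/n_1+34\sqrt{k\ln m/m}$. The first term tends to zero as $R$ grows. □

Theorems 1 and 2 together answer the questions in the introduction.

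**Corollary 1** For $m\ge 2$, the infimum of $\alpha$ over all networks and all families of $m$ SP-trees without valid cycles lies between $1/(8\sqrt m)$ and $50\sqrt{\ln m/m}$. For $k$-compatible families with $k=m^{o(1)}$, the infimum is $m^{-1/2+o(1)}$. The same statements hold for $\alpha^{\rm in}$ and in-trees in complete graphs.

**Comments:** Splitting traffic over equal-cost paths does not avoid theorem 2. Take any weights, and let $d^l$ be the distance to $r_l$. Credit each desired next hop with the share of the node's traffic to $r_l$ that it receives under equal splitting.

At a leaf $v$, hold the distances of the other nodes fixed, and break ties by adding small distinct amounts, in random order, to the weights of the leaving arcs. A desired next hop then becomes the unique best choice with probability equal to its share. By lemma 2, the shares at $v$ sum to at most $\nu(X(v))$. The average credit therefore obeys the same bound.

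## 6 Keeping complete routes

A correct next hop may be of little use if the traffic leaves the desired route later. We therefore turn to $\beta$, for which the worst case can be found exactly.

Let $1\le k<m$. A *frontier* is a tuple $\mathbf u=(u_1,\dots,u_m)$ of distinct nodes. To *attach* a new node to $\mathbf u$ means to give it next hop $u_l$ in $A_l$, for every $l$. We start with the frontier $(r_1,\dots,r_m)$, and put $(r_h,r_l)$ in $A_l$ for all $h\ne l$.

Let $I=\{l_0,\dots,l_k\}$ be a $(k+1)$-subset of $[m]$. To *split* $\mathbf u$ along $I$, we attach new nodes $z_0,\dots,z_k$ to $\mathbf u$ and form two child frontiers. In child $c\in\{0,1\}$, the node $u_{l_j}$ is replaced by $z_{j+c}$ for every $j$, with indices modulo $k+1$. The other nodes are unchanged.

We perform a sequence of rounds. Each round splits all current frontiers along the same set, and each $(k+1)$-subset is used in $L$ rounds. Finally we attach $R$ leaves to every frontier produced in the last round. The route of a leaf in $A_l$ passes through the $l$-th node of its frontier and of every ancestor of that frontier.

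**Theorem 3** Let $1\le k<m$. Any $k$-compatible family of $m$ in-trees, in any network, has $\beta\ge k/m$. For every $\varepsilon>0$ there are $L$ and $R$ such that the in-trees above are $k$-compatible and have $\beta\le k/m+\varepsilon$, in every graph on their nodes that contains their arcs.

**Proof:** For the lower bound, take weights that realize $k$ of the trees. A small generic perturbation keeps these trees and makes all shortest paths unique.

Next we show that the constructed trees are $k$-compatible. Fix a $k$-set $K$. We define the potentials $d^l$ for $l\in K$, and the weights on the corresponding trees, following the order of the construction. All other arcs get large weights at the end.

Put $d^l(r_l)=0$, and $d^l(r_h)=w_{r_hr_l}=1$ for $h\ne l$. Then (2.1) and (2.2) hold on these arcs, and $K$ is attainable for the first frontier with witness $0$.

Suppose that $K$ is attainable for $\mathbf u$. The witnesses form an open set, which is closed under adding a constant to all coordinates. Choose a witness $y$ with $y_l>d^l(u_l)$ for all $l\in K$. A node $v$ attached to $\mathbf u$ may be given

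$$d^l(v)=y_l,\qquad w_{vu_l}=y_l-d^l(u_l),\qquad l\in K.$$

By (5.1), these arcs satisfy (2.1) and (2.2). Any vector close enough to $y$ can be used in the same way. It remains to keep $K$ attainable through a split along $I$.

Since $|I|>|K|$, we can shift the numbering of the $l_j$ and the $z_j$ cyclically so that $l_0\notin K$. Write $z_{k+1}=z_0$. For $i=1,\dots,k+1$, give $z_i$ the potential vector $y+\delta\xi_i$, where $\delta>0$ is small. For child $c$, use the witness $y+\delta\eta$. Here

$$\xi_i(l_j)=-2ij,\quad \eta(l_j)=-(j+c)^2\quad\text{for } l_j\in K,$$

$$\xi_i(l)=0,\quad \eta(l)=-1\quad\text{for } l\in K\setminus I .$$

At the unchanged nodes, (5.1) still holds for small $\delta$. Consider $l_j\in K$ and its new node $z_i$, where $i=j+c$. For any $l_{j'}\in K$,

$$\xi_i(l_{j'})-\eta(l_{j'})=(j'-j)^2+i(2c-i).$$

This has its unique minimum at $j'=j$, and the minimum is at most $0$. For $l\in K\setminus I$ the corresponding difference is $1$. So (5.1) holds at $z_i$ as well, and $K$ is attainable for both children. This proves $k$-compatibility.

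For the upper bound, take any weights and let $d^l$ be the distance to $r_l$. Suppose that the desired routes of a leaf $v$ are unique shortest paths for all $l$ in a $(k+1)$-set $I$. Let $\mathbf u$ be the frontier of $v$ or one of its ancestors, and let $c_l$ be the weight of the path from $v$ to $u_l$ in $A_l$.

For distinct $l,h\in I$, the path to $u_h$ starts with a different arc than the route to $r_l$. Uniqueness gives

$$c_l+d^l(u_l)=d^l(v)<c_h+d^l(u_h).$$

By lemma 2, $I$ is attainable for $\mathbf u$.

Summing inequalities (5.1) shows that, if $I$ is attainable, then $\sum_{l\in I}d^l(u_l)$ is strictly smaller than the sum for any other assignment of the same nodes to $I$. The two children of a split along $I$ are different assignments of the same nodes. So $I$ is attainable for at most one of them.

Since $I$ is used in $L$ rounds, at most a fraction $2^{-L}$ of the leaves keep their routes for all $l\in I$. Hence all but a fraction $\binom m{k+1}2^{-L}$ of the leaves keep at most $k$ routes. We choose $L$ so that this fraction is at most $\varepsilon/2$. We then choose $R$ so that the nodes that are not leaves account for at most a fraction $\varepsilon/2$ of all routes. □

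## 7 A small example

Take three roots and three nodes $a,b,c$ that route directly to each root. The roots also route directly to each other. Add a leaf $v$ with next hops $(a,b,c)$ and a leaf $v'$ with next hops $(b,c,a)$. This is a single split with $m=3$ and $k=2$. There is no valid cycle, but the three trees are not compatible.

Let $a,b,c$ have positions $1,2,3$, and let all other nodes have position 1, so that $H=18$. The list of $v$ is increasing. From the list of $v'$ we select the first two entries. Lemma 1(b) gives

$$w_{va}=36,\quad w_{vb}=39,\quad w_{vc}=44,\qquad w_{v'b}=36,\quad w_{v'c}=39,\quad w_{v'a}=108,$$

and $w_{ur_l}=54-2l\,x(u)$ for passive $u$. Table 1 shows the resulting path weights.

Table 1: Weights of the paths from the leaves, with the shortest in bold.

| Root | $v$ via $a$ | $v$ via $b$ | $v$ via $c$ | $v'$ via $a$ | $v'$ via $b$ | $v'$ via $c$ |
|---|---|---|---|---|---|---|
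| $r_1$ | **88** | 89 | 92 | 160 | **86** | 87 |
| $r_2$ | 86 | **85** | 86 | 158 | 82 | **81** |
| $r_3$ | 84 | 81 | **80** | 156 | 78 | **75** |

The only change is that $(v',a)$ is replaced by $(v',c)$ in the third tree, so this repair is optimal.

## 8 Conclusions

Any $m$ SP-trees can be made compatible while keeping a fraction of order $1/\sqrt m$ of their arcs. In the worst case, the absence of valid cycles improves this by a factor of at most $O(\sqrt{\log m})$. Even if any $k=o(m/\log m)$ trees are compatible, almost all arcs may have to be replaced. For complete routes, the worst-case fraction is exactly $k/m$, and thus $2/m$ for in-trees that pass the valid cycle test.

These are worst-case statements about very large networks, and they do not contradict the good performance of the test on the instances in [2]. We do not know whether theorem 2 holds for networks of polynomial size. We have also not settled whether its logarithm is needed, or whether its dependence on $k$ is the right one. Finally, for $k$-compatible in-trees in networks that lack direct links to the destinations, our results only place the worst case of $\alpha^{\rm in}$ between $k/m$ and $35\sqrt{k\ln m/m}$.
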